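# Extremal Priors for Bayesian Simultaneous Credible Bands in Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The half-width of a Bayesian simultaneous credible band (BSCB) is a posterior standard deviation multiplied by a critical constant, and the prior affects both factors. We ask how far a prior can move the critical constant $\lambda$ at a fixed credible level. For polynomial regression of order $p\to\infty$, we determine the extremes of $\lambda^2$ up to $o(1)$. The supremum over all conjugate priors is $2\log p$ plus an explicit constant. The infimum over priors built from historical data is $2\log p-\log\log p$ plus a constant given by a randomly shifted Gumbel law. This infimum is also the optimal value over all experimental designs. We prove that designs attaining it must asymptotically *maximize* the tube volume, whose minimization has been proposed as a substitute for minimizing $\lambda$. We also show that prior information can widen a band even when the error variance is known, and we find the sharp asymptotic widening factor. With known variance and independent observations in the covariate interval, a 95% band never widens by more than 21%.

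## 1 Introduction

A simultaneous band quantifies the uncertainty of a regression curve over a whole covariate interval. In a dose–response study it supports statements about all doses at once, and the price of this multiplicity is measured by its critical constant. Yang, Han, Liu and Hall (2026) constructed an exact BSCB for polynomial regression. One of their motivations is that historical information should give a narrower band than the frequentist simultaneous confidence band (FSCB). A prior, however, also changes the correlations between doses, and therefore the critical constant. How far can a prior move this constant, and can the change outweigh the gain in precision?

Earlier work on the critical constant is of three kinds. (i) Quadrature and simulation evaluate it for a given covariance matrix (Wynn and Bloomfield, 1971; Liu, 2010; Yang et al., 2026). (ii) Tube-volume methods bound it through the length of a curve on the unit sphere (Naiman, 1986; Sun and Loader, 1994). (iii) Design theory seeks to make it small. The closest work is that of Kuriki and Wynn (2019). Since the exact constant is a complicated function of the design, they minimize the length of the curve, which governs the constant as the level $1-\alpha$ tends to one. They solve that problem for quadratic regression on the real line.

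These results leave two gaps. First, they do not give the range of the exact constant at a fixed level. Classical bounds are available (Section 2.3), but we show that neither has the correct constant term. Second, they do not say whether a design that is optimal as $\alpha\to0$ remains optimal at a fixed $\alpha$.

This paper has three main results. First, we find the sharp upper and lower extremes of the squared critical constant, including their constant terms, together with priors that approach them. Second, we show that the exact criterion and the tube-volume criterion have opposite solutions when the order is large. Third, we determine how much a prior can widen a band. We are not aware of earlier results on these questions.

Section 2 introduces the priors and the benchmark bounds. Section 3 states the theorems, Section 4 gives a dose–response illustration, and Section 5 discusses their scope. The proofs are in Appendices A–C.

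## 2 Methodology

### 2.1 Preliminaries

Let $\mathbf Y\sim N(\mathbf X\boldsymbol\theta,\sigma^2V)$ be a polynomial regression model of order $p\ge2$ with $n$ observations, where $V$ is known and $\mathbf X$ has full column rank. Write $\mathbf x=(1,x,\dots,x^p)^T$ for $x\in[a,b]$. Consider the normal-gamma prior

$$\boldsymbol\theta\mid\sigma\sim N(\boldsymbol\mu,\sigma^2\mathcal P^{-1}),\qquad \sigma^{-2}\sim\mathrm{Gamma}(\alpha_0,\beta_0).$$

The posterior of $\boldsymbol\theta$ is multivariate $t$ with $\nu=n+2\alpha_0$ degrees of freedom and scale matrix proportional to $M^{-1}$, where

$$M=M_0+\mathcal P,\qquad M_0=\mathbf X^TV^{-1}\mathbf X .$$

The BSCB is $\mathbf x^TE(\boldsymbol\theta\mid\mathbf Y)\pm\lambda\{\mathrm{Var}(\mathbf x^T\boldsymbol\theta\mid\mathbf Y)\}^{1/2}$, with $\lambda$ chosen to give posterior simultaneous coverage $1-\alpha$.

Let $Z=(Z_0,\dots,Z_p)^T$ be standard normal, and put

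$$u(x)=\frac{M^{-1/2}\mathbf x}{|M^{-1/2}\mathbf x|},\qquad G=\max_{a\le x\le b}|\langle u(x),Z\rangle| .$$

Then $\lambda=\lambda(M)$ is the $(1-\alpha)$ quantile of

$$S=\{(\nu-2)/\chi^2_\nu\}^{1/2}\,G,\tag{1}$$

where $\chi_\nu^2$ is independent of $Z$. Known variance corresponds to $\nu=\infty$ and $S=G$. We write $L(M)$ for the length of the curve $u$. Up to a factor of two, this is the tube-volume criterion. As usual, $\Phi$ is the standard normal distribution function and $\bar\Phi=1-\Phi$.

### 2.2 Prior classes

#### 2.2.1 General conjugate priors

The function $\lambda$ is continuous and invariant under scaling of $M$. Hence $\lambda(M_0+kM)\to\lambda(M)$ as $k\to\infty$, and for given $\nu$ the quantity

$$\lambda_{\max}=\sup_{\mathcal P\succ0}\lambda(M_0+\mathcal P)=\sup_{M\succ0}\lambda(M)$$

does not depend on the design. The corresponding infimum is simply the pointwise constant. It is approached by priors that fix every coefficient except the intercept.

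#### 2.2.2 Historical priors

Let $\mathcal H_p$ be the set of positive definite matrices of the form $\sum_km_k\mathbf x_k\mathbf x_k^T$, with finitely many $x_k\in[a,b]$ and $m_k>0$. We have $M_0\in\mathcal H_p$ whenever the errors are independent and the doses lie in $[a,b]$. Call a prior *historical* if $\mathcal P\in\mathcal H_p$. This covers the precision supplied by an earlier study of the same kind, possibly discounted as in the power prior (Ibrahim and Chen, 2000). For $M_0\in\mathcal H_p$, the same scaling argument gives

$$\lambda_{\min}=\inf_{\mathcal P\in\mathcal H_p}\lambda(M_0+\mathcal P)=\inf_{M\in\mathcal H_p}\lambda(M).$$

Thus $\lambda_{\min}$ is also the smallest critical constant over all approximate designs.

We use quadrature to represent $\mathcal H_p$, a device applied to polynomial bands by Wynn (1984). By Gauss quadrature, every $M\in\mathcal H_p$ equals $\sum_{j=0}^pm_j\mathbf x_j\mathbf x_j^T$ for $p+1$ distinct *nodes* $x_j\in[a,b]$ and weights $m_j>0$. A polynomial with $N(0,M^{-1})$ coefficients then has independent values at the nodes, with variances $1/m_j$. Lagrange interpolation shows that, in a suitable orthonormal basis $e_0,\dots,e_p$,

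$$u(x)=\pm\frac{\psi(x)}{|\psi(x)|},\qquad \psi_j(x)=\frac{w_j}{x-x_j},\qquad u(x_j)=\pm e_j,\tag{2}$$

where $w_j=m_j^{-1/2}\prod_{k\ne j}|x_j-x_k|^{-1}$. Every choice of nodes and positive $w_j$ arises in this way. We use these coordinates whenever $M\in\mathcal H_p$.

### 2.3 Comparison with the tube-volume and maximum-modulus bounds

Crofton's formula states that $L(M)/\pi$ is the expected number of zeros of $\langle u(x),Z\rangle$ in $[a,b]$ (Edelman and Kostlan, 1995). Therefore

$$L(M)\le p\pi\qquad\text{for every }M\succ0.\tag{3}$$

Naiman's (1986) inequality states that a smooth arc $u$ of length $L$ on the unit sphere satisfies

$$P\{\max_x|\langle u(x),Z\rangle|>c\}\le2\bar\Phi(c)+(L/\pi)e^{-c^2/2},\qquad c>0.\tag{4}$$

Since $2\bar\Phi(c)<e^{-c^2/2}$ for $c>0$, relations (2)–(4) give the benchmarks

$$P(G>c)\le(p+1)e^{-c^2/2}\quad(M\succ0),\qquad\quad G\ge\max_j|Z_j|\quad(M\in\mathcal H_p).\tag{5}$$

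## 3 Theoretical properties

Throughout, $\alpha\in(0,1)$ is fixed. In asymptotic statements $p\to\infty$ and $\nu/(\log p)^2\to\infty$. The latter condition is automatic for a normal-gamma prior, because $\nu>n>p$.

### 3.1 Asymptotic range of the critical constant

For $\zeta\sim N(0,1)$, let

$$\Xi(\tau)=E\exp\{-\tau e^{\zeta^2/2}\},\qquad\tau>0.$$

This function is continuous and decreases strictly from 1 to 0. Define $\tau_0$ and $\tau_1$ by

$$\Xi(\tau_0)=e^{-\tau_1}=1-\alpha .$$

**Theorem 3.1.** *As $p\to\infty$,*

$$\lambda_{\max}^2=2\log p-2\log\tau_1+o(1),\tag{6}$$

$$\lambda_{\min}^2=2\log p-\log\log p-\log\pi-2\log\tau_0+o(1).\tag{7}$$

*Expansion (6) also holds if the supremum is restricted to $\mathcal H_p$.*

The constant terms carry all the dependence on the credible level. The first bound in (5) would give (6) with $\alpha$ in place of $\tau_1$, and the second would give (7) with $\tau_1$ in place of $\tau_0$. Neither is sharp, because $\alpha<\tau_1$ and $\tau_0<\tau_1$.

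The upper extreme is approached by suitably weighted historical doses in geometric progression. The lower extreme is approached by a very large historical study at any $p$ distinct doses, one fewer than is needed to identify the curve (Appendix A). The main work is to prove that no other design does better (Appendix B).

### 3.2 Asymptotic property of the minimizers

**Theorem 3.2.** *Let $M_p\in\mathcal H_p$ satisfy $\lambda(M_p)^2-\lambda_{\min}^2\to0$ along a sequence of orders $p\to\infty$. Then, along that sequence,*

$$\frac{L(M_p)}{p\pi}\longrightarrow1.$$

By (3), designs that minimize the exact constant therefore have asymptotically the largest possible tube volume.

Much shorter curves exist. The uniform design considered by Kuriki and Wynn (2019) has weights $(1+x_j^2)^{-p}$ at the points $x_j=\tan t_j$, where the $t_j\in(-\pi/2,\pi/2)$ have spacing $\pi/(p+1)$. In the variable $t$, its curve has the equally weighted frequencies $p,p-2,\dots,-p$, and so has length $\pi\{p(p+2)/3\}^{1/2}$. An affine map of its nodes into $[a,b]$ gives a member of $\mathcal H_p$ with at most this length. Consequently, every sequence $M_p$ that asymptotically minimizes the tube volume satisfies

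$$\liminf_{p\to\infty}\{\lambda(M_p)^2-\lambda_{\min}^2\}>0.$$

The proofs of Theorems 3.1 and 3.2 also apply with $[a,b]$ replaced by the real line, which is the setting of Kuriki and Wynn.

### 3.3 Width of the BSCB relative to the FSCB

When $\sigma$ is unknown, a prior can widen the band merely by inflating the estimate of $\sigma$. To exclude this effect, let $\sigma$ be known. The ratio of the width of the BSCB to that of the FSCB at $x$ is then

$$\frac{\lambda(M_0+\mathcal P)}{\lambda(M_0)}\left\{\frac{\mathbf x^T(M_0+\mathcal P)^{-1}\mathbf x}{\mathbf x^TM_0^{-1}\mathbf x}\right\}^{1/2}.\tag{8}$$

Let $R_p$ be the supremum of (8) over $x\in[a,b]$, $M_0\in\mathcal H_p$ and $\mathcal P\succ0$. Let $\tilde R_p$ be the supremum when an arbitrary known error covariance $V$ is allowed.

**Theorem 3.3.** *Let $\sigma$ be known.*

*(i) For every $p\ge2$ and every $\alpha$, we have $1<R_p\le\lambda_{\max}/\lambda_{\min}$. If $\alpha=0.05$, then $R_p<1.21$ for every $p\ge2$.*

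*(ii) As $p\to\infty$,*

$$R_p^2=1+\frac{\log\log p+\log\pi+2\log(\tau_0/\tau_1)+o(1)}{2\log p}.$$

*(iii) With $\bar\Phi(z_{\alpha/2})=\alpha/2$,*

$$\frac{\lambda_{\max}}{\{2\log(1/\alpha)\}^{1/2}}\le\tilde R_p\le\frac{\lambda_{\max}}{z_{\alpha/2}}.$$

*Parts (i) and (ii) remain true if only historical priors are allowed.*

Thus the widening is uniformly bounded for independent errors, while for correlated errors its worst case has order $\sqrt{\log p}$.

## 4 Application to a three-arm dose–response design

This numerical illustration is not used in the proofs. Take $p=2$, $\alpha=0.05$ and known $\sigma$, with equal groups at placebo, half dose and full dose, coded $-1,0,1$. This is the D-optimal quadratic design, the type used in the simulations of Yang et al. (2026). Its curve has length

$$L(M_0)=\int_{-1}^1\frac{(3x^4+12x^2+2)^{1/2}}{3x^4-3x^2+2}\,dx\approx3.22,$$

so (4) gives $\lambda(M_0)<2.56$.

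Now borrow $k$ historical patients at each of placebo and half dose. The variance at full dose does not change. As $k\to\infty$, the curve tends to a great circle with a quarter circle attached, as in Appendix C.2, and $P(G>c)$ tends to

$$\tfrac32e^{-c^2/2}+(1-e^{-c^2/2})\bar\Phi(c)-\tfrac12P\{Z_0^2+\min(Z_1^2,Z_2^2)>c^2\}.$$

One-dimensional quadrature gives about $0.0506$ at $c=2.59$. A large historical study therefore widens the band at full dose by more than 1%, however well it agrees with the current data. This effect cannot occur with the unit-information prior or the $g$-prior, for which $\mathcal P$ is proportional to $M_0$ and the curve is unchanged.

## 5 Discussion

We have determined how far conjugate prior information can raise the critical constant of a BSCB, and how far historical information can lower it. Both extremes are approached by curves of length close to $p\pi$, so the tube volume cannot distinguish them. At the upper extreme, high excursions of the posterior curve are nearly independent. At the lower extreme, the curve $u$ leaves almost every node in one common direction, and a single Gaussian variable controls the rate of all excursions.

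The results have three limitations. Theorem 3.1 gives no rate of convergence and does not identify the extremes for a fixed small $p$. The extremal configurations we construct are highly unbalanced, so they describe the range of the multiplicity adjustment and are not recommended as trial designs. Finally, non-conjugate priors are not covered, since their posteriors need not be elliptical.

## Appendix A: The extremal configurations

Limits in $\epsilon$ are taken with $p$ and $Z$ fixed.

**Lemma A.1 (star).** *Fix any nodes and an index $j_0$. In (2), take $w_{j_0}=1$ and $w_j=\epsilon$ for $j\ne j_0$. Then*

$$\limsup_{\epsilon\to0}G\le G_{\rm star}:=\max_{j\ne j_0}(Z_{j_0}^2+Z_j^2)^{1/2},$$

*and $G\to G_{\rm star}$ if all nodes other than $x_{j_0}$ lie in $(a,b)$. If $p\to\infty$ and $2p\bar\Phi(c)\to\tau\in(0,\infty)$, then $P(G_{\rm star}\le c)\to\Xi(\tau)$.*

*Proof.* Given $x$, let $x_j$ be a nearest node among those with $j\ne j_0$. For $k\notin\{j_0,j\}$, the distance $|x-x_k|$ is at least half the smallest node spacing. Hence $|\psi_k/\psi_{j_0}|=\epsilon|x-x_{j_0}|/|x-x_k|=O(\epsilon)$ uniformly in $x$. So $u(x)$ is within $O(\epsilon)$ of the plane spanned by $e_{j_0}$ and $e_j$, which gives the upper bound.

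If $x_j$ is interior and $t\ne0$, then $\psi(x_j+t\epsilon)\to e_{j_0}/(x_j-x_{j_0})+e_j/t$. Up to sign these directions are dense in that plane, which gives the convergence.

Finally, given $Z_{j_0}=z$, the probability of $G_{\rm star}\le c$ is $\{1-2\bar\Phi(\sqrt{c^2-z^2})\}^p$ for large $p$. This tends to $\exp(-\tau e^{z^2/2})$, and bounded convergence applies. ∎

The same limit arises from $M=M_0+k\sum_{j=1}^p\mathbf x_j\mathbf x_j^T$ as $k\to\infty$, for any $M_0$. To see this, add a node $x_0$ and use the values at the nodes as coordinates. Then $M=B+k\,\mathrm{diag}(0,1,\dots,1)$ for a fixed $B\succ0$. The matrix $D=\mathrm{diag}(B_{00},k,\dots,k)$ satisfies $D^{-1/2}MD^{-1/2}\to I$, and the proof above applies to $D$.

**Lemma A.2 (path).** *Rescale $[a,b]$ to $[-1,1]$, and take $x_j=\epsilon^{2j}$ and $w_j=\epsilon^j$. Then*

$$\liminf_{\epsilon\to0}G\ge G_{\rm path}:=\max_{1\le j\le p}(Z_{j-1}^2+Z_j^2)^{1/2}.$$

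*If $p\to\infty$ and $pe^{-c^2/2}=\tau$, then $\limsup P(G_{\rm path}\le c)\le e^{-\tau}$.*

*Proof.* For $t\neq0$ and $1\le j\le p$, we have $\epsilon^{j-1}\psi(t\epsilon^{2j-1})\to e_j/t-e_{j-1}$. This proves the first claim.

The event $E_j=\{Z_{j-1}^2+Z_j^2>c^2\}$ has probability $\tau/p$. Given $E_j$, the variable $Z_j^2$ is distributed as $(c^2+\chi_2^2)\cos^2\vartheta$ with $\vartheta$ uniform. Hence $c^2-Z_j^2\to\infty$ in conditional probability, and $P(E_{j+1}\mid E_j)\to0$. Non-adjacent events are independent.

By Bonferroni's inequalities, a union of $m$ consecutive events therefore has probability $(1+o(1))m\tau/p$. There are $\lfloor(p+1)/(m+1)\rfloor$ such unions on disjoint sets of coordinates. The limit superior is thus at most $e^{-\tau m/(m+1)}$ for every $m$. ∎

## Appendix B: The lower bound over all designs

**Proposition B.1.** *Let $p\to\infty$ along any sequence, let $M_p\in\mathcal H_p$, and let $2p\bar\Phi(c)\to\tau\in(0,\infty)$. Then*

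$$\limsup P(G\le c)\le\Xi(\tau).$$

*If $P(G\le c)\to\Xi(\tau)$, then $L(M_p)/(p\pi)\to1$.*

We magnify the curve near each node and separate the directions shared by many nodes from the remaining ones. The remaining directions average out, and the rational form (2) forces the shared part to be one-dimensional at almost every node. The magnification follows Pickands (1969). Random shifts caused by a shared Gaussian component appear in Mittal and Ylvisaker (1975), and the function $\Lambda$ in Appendix B.4 is a version of the Wills functional (Vitale, 1996).

Order the nodes as $x_0<\dots<x_p$. Put $J_i=(x_{i-1},x_{i+1})$, and write $\operatorname{av}_i$ for the average over $1\le i\le p-1$.

### B.1 The local curves

For $x\in J_i$, the vector $u(x)$ is proportional to $e_i+g_i(x)$, where

$$g_i(x)=\sum_{j\ne i}\frac{w_j(x-x_i)}{w_i(x-x_j)}\,e_j .$$

Each coordinate with $j\neq i$ is strictly monotone on $J_i$ and vanishes at $x_i$. Also $|g_i|\to\infty$ at both ends of $J_i$. So $s=\operatorname{sgn}(x-x_i)\,c\,|g_i(x)|$ maps $J_i$ bijectively onto $\mathbb R$.

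Define $h_i(s)=c\,g_i(x)$, which is orthogonal to $e_i$. By monotonicity of the coordinates, the kernel $k(s,t)=\langle h_i(s),h_i(t)\rangle$ satisfies

$$k(s,s)=s^2,\qquad k(s,t)\le0\ \text{ if } st\le0,\qquad k(s,t)\ge\min(s^2,t^2)\ \text{ if }st\ge0.\tag{B.1}$$

### B.2 Decoupling the large coordinates

Fix $K>0$ and a finite set $F\subset\mathbb Q$ containing 0. Define

$$D_i^\pm(z)=\min\Big\{K,\ \max_{s\in F}\big(\pm\langle h_i(s),z\rangle-s^2/2\big)\Big\}\in[0,K],$$

$$\Psi_i=\tfrac12\big(e^{D_i^+}+e^{D_i^-}\big),\qquad\bar\Psi=\operatorname{av}_i\Psi_i .$$

**Lemma B.2.** $P(G\le c)\le E\exp\{-\tau\bar\Psi(Z)\}+o(1)$.

*Proof.* Suppose that $\pm Z_i>c-D_i^\pm(Z)/c$ for some $i$ and some sign. For the maximizing $s$,

$$\pm\langle e_i+h_i(s)/c,\,Z\rangle>c+\frac{s^2}{2c}\ge c\,|e_i+h_i(s)/c|,$$

and hence $G>c$.

Let $B=\{t:|t|>c-K/c\}$, which has standard normal probability $O(1/p)$. Take independent random vectors $\xi,\xi',\eta$. The first two are standard normal, and $\eta$ has independent standard normal coordinates conditioned to lie outside $B$. Set $Z_j=\xi_j$ if $\xi_j\in B$, and $Z_j=\eta_j$ otherwise. Define $Z'$ in the same way from $\xi'$ and $\eta$. Both $Z$ and $Z'$ are standard normal, and $Z'$ is independent of $\xi$.

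The coordinates of $Z-Z'$ are independent and centred. Their variance is $O(c^2/p)$, because $|Z_j-\eta_j|\le2|\xi_j|\mathbf 1\{\xi_j\in B\}$, and likewise for $Z'$. Since $h_i(s)\perp e_i$, the variable $\langle h_i(s),Z-Z'\rangle$ is independent of $\xi_i$. For fixed $\delta>0$, Chebyshev's inequality gives

$$P\big\{\xi_i\in B\text{ and }|\langle h_i(s),Z-Z'\rangle|>\delta\text{ for some }i\text{ and }s\in F\big\}=O(c^2/p)\to0.$$

Outside this event, $G\le c$ implies

$$\pm\xi_i\le c-\{D_i^\pm(Z')-\delta\}/c\qquad\text{for all }i\text{ and both signs}.\tag{B.2}$$

Indeed, a violation gives $\xi_i\in B$, so that $Z_i=\xi_i$ and $D_i^\pm(Z)\ge D_i^\pm(Z')-\delta$. The first paragraph then gives $G>c$.

We have $\bar\Phi(c-y/c)\sim e^y\bar\Phi(c)$ uniformly for bounded $y$. The conditional probability of (B.2) given $Z'$ is therefore at most $\exp\{-(1+o(1))e^{-\delta}\tau\bar\Psi(Z')\}$. As $\bar\Psi\le e^K$, letting $p\to\infty$ and then $\delta\to0$ completes the proof. ∎

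### B.3 The shared directions

Enumerate the nonzero rationals as $s_1,s_2,\dots$, and put

$$A=\operatorname{av}_i\sum_{m\ge1}2^{-m}s_m^{-2}\,h_i(s_m)h_i(s_m)^T .$$

This matrix has trace one and does not depend on $F$ or $K$. Let $\Pi$ be the orthogonal projection onto $d=\lfloor p^{1/4}\rfloor$ leading eigenvectors of $A$, and let $Q=I-\Pi$.

For $v$ in the range of $Q$ we have $v^TAv\le|v|^2/d$. By the Cauchy–Schwarz inequality,

$$|\bar\Psi(z+v)-\bar\Psi(z)|\le e^K\sum_{s\in F}\operatorname{av}_i|\langle h_i(s),v\rangle|\le C_{F,K}\,|v|/\sqrt d .$$

By the Gaussian Poincaré inequality, a $C$-Lipschitz function of a standard normal vector has variance at most $C^2$. Applying this conditionally on $\Pi Z$ gives $\bar\Psi(Z)-E\{\bar\Psi(Z)\mid\Pi Z\}\to0$ in $L^2$. Lemma B.2 and convexity of the exponential now yield

$$P(G\le c)\le\operatorname{av}_iE\exp\big[-\tau E\{\Psi_i(Z)\mid\Pi Z\}\big]+o(1).\tag{B.3}$$

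The next lemma shows that most of the projected curves $\Pi h_i$ lie close to a line. Write $|v\wedge v'|^2=|v|^2|v'|^2-\langle v,v'\rangle^2$.

**Lemma B.3.** *For each $i$, let $v^{(i)}$ and $v'^{(i)}$ have norm at most one. Suppose that, outside coordinates $i$ and $i+1$, they are multiples of $\psi(y_i)$ and $\psi(y_i')$ respectively, where $y_i,y_i'\in J_i\setminus\{x_i\}$. Then*

$$\operatorname{av}_i|\Pi v^{(i)}\wedge\Pi v'^{(i)}|\to0.$$

*Proof.* Since $\sum_j|\Pi e_j|^2=d=o(p)$, we may set coordinates $i$ and $i+1$ of both vectors to zero. Dropping the superscripts, let $\Omega_i=vv'^T-v'v^T$. In the Frobenius norm, $\|\Omega_i\|^2\le2$ and $\|\Pi\Omega_i\Pi\|^2=2|\Pi v\wedge\Pi v'|^2$.

Fix $\epsilon\in(0,1)$. Call the pair $(j,k)$ *active* for $i$ if

$$|v_jv'_k-v_kv'_j|>\epsilon\,(|v_jv_k'|+|v_kv_j'|)+p^{-2}.$$

Let $\Omega_i^*$ retain only the active entries of $\Omega_i$. Then $\|\Omega_i-\Omega_i^*\|\le2\epsilon+(p+1)/p^2$.

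We claim that a given pair is active for at most $m=4(4\log p+2\epsilon)/\epsilon$ values of $i$. Suppose it is active for $i$. Then $j\ne k$, neither index belongs to $\{i,i+1\}$, and $v,v'\ne0$. The Möbius function $\rho=\psi_j/\psi_k$ has no zero or pole in $J_i$, so the image $I_i$ of $J_i$ under $\log|\rho|$ is an interval. It has two properties.

- Since $\rho(y_i)=v_j/v_k$ and $\rho(y_i')=v_j'/v_k'$, activity gives $|\rho(y_i)-\rho(y_i')|>\epsilon\{|\rho(y_i)|+|\rho(y_i')|\}$. These two values have the same sign, so $I_i$ has length greater than $\epsilon$.
- The products $v_jv_k'$ and $v_kv_j'$ have the same sign, so one of them exceeds $p^{-2}$ in modulus. If the first does, then $|\rho(y_i)|>p^{-2}$ and $|\rho(y_i')|<p^2$. The other case is symmetric. Hence $I_i$ meets $[-2\log p,2\log p]$.

Thus $I_i$ covers length at least $\epsilon$ of $[-2\log p-\epsilon,\,2\log p+\epsilon]$. The function $\log|\rho|$ takes each value at most twice, and each point belongs to at most two of the $J_i$. So each real number belongs to at most four of the $I_i$, which proves the claim.

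By the claim and the Cauchy–Schwarz inequality, $\sum_i\langle\Omega_i^*,T\rangle^2\le2m\|T\|^2$ for every matrix $T$. Sum this over the $d^2$ matrices $T=ff'^T$, where $f$ and $f'$ run through an orthonormal basis of the range of $\Pi$. We obtain

$$\sum_i\|\Pi\Omega_i^*\Pi\|^2\le2md^2=o(p).$$

Hence $\limsup\operatorname{av}_i\|\Pi\Omega_i\Pi\|\le2\epsilon$, and $\epsilon$ is arbitrary. ∎

### B.4 The limiting extremal problem

Let $\mathcal K$ be the set of pairs $\kappa=(k_1,k_2)$ of positive semidefinite kernels on $\mathbb Q$ whose sum satisfies (B.1). Their entries are bounded by $|st|$, so $\mathcal K$ is compact and metrizable under pointwise convergence.

For $\kappa\in\mathcal K$, let $U$ and $W$ be independent centred Gaussian processes with covariances $k_1$ and $k_2$. Writing $E_W$ for integration over $W$, put

$$\mathcal J_{F,K}(\kappa)=E\exp\Big[-\frac\tau2\sum_\pm E_W\exp\min\Big\{K,\max_{s\in F}\big(\pm(U_s+W_s)-s^2/2\big)\Big\}\Big].$$

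This function is continuous on $\mathcal K$, by continuity of the matrix square root and bounded convergence. As $F\uparrow\mathbb Q$ and $K\uparrow\infty$, it decreases to a limit $\mathcal J(\kappa)$. The limit is given by the same expression with no truncation and with a supremum over $\mathbb Q$.

**Lemma B.4.** *If $k_1$ has rank at most one, then $\mathcal J(\kappa)\le\Xi(\tau)$. The inequality is strict unless $k_2\equiv0$.*

*Proof.* Write $k_1(s,t)=r(s)r(t)$ and $k_2(s,t)=\langle l(s),l(t)\rangle$, with $r$ real-valued and $l$ taking values in a Hilbert space. By (B.1),

$$|r(s)-r(t)|^2+|l(s)-l(t)|^2\le|s^2-t^2|\qquad(st\ge0).$$

So $r$ and $l$ extend continuously to $\mathbb R$ and vanish at 0, and (B.1) continues to hold. The process $W$ extends by continuity in $L^2$.

Take $U_s=r(s)\zeta$ and put $\mathcal E_s=\exp\{W_s-|l(s)|^2/2\}$. Completing the square and using the symmetry of $W$ gives

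$$\mathcal J(\kappa)=E\exp\Big[-\tau e^{\zeta^2/2}\,\frac{\Lambda(\zeta)+\Lambda(-\zeta)}2\Big],\qquad\Lambda(z)=E\sup_{s\in\mathbb Q}e^{-\{z-r(s)\}^2/2}\mathcal E_s .$$

By continuity in probability, the supremum almost surely dominates the term at any given real $s$. The variables $\mathcal E_s$ are likelihood ratios of Gaussian shifts. With $\Delta=|l(s)-l(t)|$, they satisfy

$$E\mathcal E_s=1,\qquad E\max(\mathcal E_s,\mathcal E_t)=2\Phi(\Delta/2),\qquad E\min(\mathcal E_s,\mathcal E_t)=2\bar\Phi(\Delta/2).$$

It suffices to show that $\Lambda(z)+\Lambda(-z)\ge2$ for every $z>0$, strictly unless $l\equiv0$. If Case 1 below does not hold, continuity gives $s<0<t$ with $|r(s)|=|r(t)|=z$, so Case 2 or Case 3 holds.

*Case 1: $|r|<z$ throughout $(0,\infty)$ or throughout $(-\infty,0)$.* Then $|l|\to\infty$ along that half-line. The maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. Choosing $m$ points whose values of $l$ are sufficiently far apart therefore gives $\Lambda(z)\ge e^{-2z^2}(m-1)$. As $m$ is arbitrary, $\Lambda(z)=\infty$.

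*Case 2: $r(s)=r(t)$.* By symmetry, take the common value to be $z$. By (B.1), $\langle l(s),l(t)\rangle\le-z^2$. Hence $\Delta^2\ge-4\langle l(s),l(t)\rangle\ge4z^2$, and $\Lambda(z)\ge2\Phi(z)$. The term at 0 gives $\Lambda(-z)\ge e^{-z^2/2}>2\bar\Phi(z)$. The sum exceeds 2.

*Case 3: $r(s)=-r(t)$.* The terms at $s$ and $t$ give $\Lambda(z)\ge1$ and $\Lambda(-z)\ge1$. If $l\not\equiv0$, choose $t'$ with $l(t')\ne l(t)$. The ratio $\mathcal E_{t'}/\mathcal E_t$ is unbounded, so the term at $t'$ exceeds the term at $t$ with positive probability. Thus $\Lambda(r(t))>1$. ∎

### B.5 Proof of Proposition B.1

*The inequality.* Let $\mu_p$ be the empirical distribution on $\mathcal K$ of the $p-1$ pairs

$$\big(\langle\Pi h_i(s),\Pi h_i(t)\rangle,\ \langle Qh_i(s),Qh_i(t)\rangle\big)_{s,t\in\mathbb Q}.$$

Inequality (B.3) reads $P(G\le c)\le\int\mathcal J_{F,K}\,d\mu_p+o(1)$. Any subsequence has a further subsequence along which $\mu_p$ converges weakly to some $\mu$.

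For nonzero rationals $s,t$, apply Lemma B.3 to $h_i(s)/|s|$ and $h_i(t)/|t|$. It gives

$$\int\{k_1(s,s)k_1(t,t)-k_1(s,t)^2\}\,d\mu=0.$$

The integrand is nonnegative, so $k_1$ has rank at most one $\mu$-almost surely. Let $p\to\infty$ along the further subsequence, and then let $F\uparrow\mathbb Q$ and $K\uparrow\infty$. By Lemma B.4,

$$\limsup P(G\le c)\le\int\mathcal J\,d\mu\le\Xi(\tau).$$

*The case of equality.* Suppose that $P(G\le c)\to\Xi(\tau)$. By Lemma B.4, every limit $\mu$ is concentrated on $\{k_2\equiv0\}$. Hence $\operatorname{av}_i|Qh_i(\pm1)|^2\to0$.

For $1\le i\le p-2$, consider the unit vectors $v=h_i(1)$ and $v'=h_{i+1}(-1)$. They correspond to points $y,y'\in(x_i,x_{i+1})$, and $v_i=v'_{i+1}=0$. We have

$$|v\wedge v'|\le|\Pi v\wedge\Pi v'|+|Qv|+|Qv'|,$$

$$|v_{i+1}|\le|Qv|+|\Pi e_{i+1}|,\qquad|v_i'|\le|Qv'|+|\Pi e_i|.$$

By Lemma B.3 and $\sum_j|\Pi e_j|^2=o(p)$, there is a sequence $\epsilon_p\to0$ such that all three left-hand sides are at most $\epsilon_p$ for all but $o(p)$ indices $i$. Fix such an $i$.

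For $j\notin\{i,i+1\}$, the function $1/|\psi_j(x)|=|x-x_j|/w_j$ is positive and affine on $[x_i,x_{i+1}]$. So there are $A_j,B_j>0$ such that, on this interval,

$$\frac1{|\psi_j|}=\frac{A_j}{|\psi_{i+1}|}+\frac{B_j}{|\psi_i|}.$$

Evaluating at $y$ gives $A_j\le|v_{i+1}/v_j|$, and evaluating at $y'$ gives $B_j\le|v_i'/v_j'|$. At the point $x^*\in(x_i,x_{i+1})$ where $|\psi_i|=|\psi_{i+1}|$, it follows that

$$\frac{|\psi_j(x^*)|}{|\psi_i(x^*)|}=\frac1{A_j+B_j}\ge\frac{\min(|v_j|,|v_j'|)}{2\epsilon_p}.$$

Since $v'=\pm v+O(\epsilon_p)$, we have $\sum_{j\ne i,i+1}\min(v_j^2,v_j'^2)=1-O(\epsilon_p)$. Hence coordinates $i$ and $i+1$ of $u(x^*)$ are $O(\epsilon_p)$.

On $[x_i,x_{i+1}]$ the curve runs from $\pm e_i$ through $u(x^*)$ to $\pm e_{i+1}$, so its length there is at least $\pi-O(\epsilon_p)$. Summing over $i$ and using (3) gives $L(M_p)/(p\pi)\to1$. ∎

## Appendix C: Proofs of the theoretical properties

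### C.1 Proofs of Theorems 3.1 and 3.2

We first take $\nu=\infty$.

*Expansion (6).* The Gaussian correlation inequality states that $P(Z\in C\cap C')\ge P(Z\in C)P(Z\in C')$ for closed convex sets $C,C'$ symmetric about the origin (Royen, 2014). Divide the curve into $m$ arcs of equal length. This inequality, together with (3) and (4), gives

$$P(G\le c)\ge\big\{1-2\bar\Phi(c)-pe^{-c^2/2}/m\big\}_+^m\qquad\text{for every }M\succ0.$$

Set $pe^{-c^2/2}=\tau$, and let $p\to\infty$ and then $m\to\infty$. We obtain $\liminf_p\inf_MP(G\le c)\ge e^{-\tau}$. If $\tau<\tau_1$, it follows that $\lambda_{\max}\le c$ for large $p$. If $\tau>\tau_1$, Lemma A.2 gives, for large $p$, an $M\in\mathcal H_p$ with $\lambda(M)\ge c$. This proves (6) for both classes.

*Expansion (7).* By Mills' ratio, $2p\bar\Phi(c)\to\tau$ whenever

$$c^2=2\log p-\log\log p-\log\pi-2\log\tau+o(1).$$

If $\tau<\tau_0$, Lemma A.1 gives $\lambda_{\min}\le c$ for large $p$. If $\tau>\tau_0$, Proposition B.1 gives $\lambda_{\min}\ge c$ for large $p$, since it applies to every sequence $M_p$. This proves (7).

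These arguments also show that the squared $(1-\alpha)$ quantiles of $G_{\rm path}$ and $G_{\rm star}$ have expansions (6) and (7), respectively.

*Unknown variance.* By (5), $G^2=O_P(\log p)$ uniformly in $M$. By (1), $S^2-G^2=O_P(\nu^{-1/2}\log p)=o_P(1)$, again uniformly. Since $\tau_0$ and $\tau_1$ are continuous in $\alpha$, both expansions carry over to the quantiles of $S$.

*Theorem 3.2.* Since $S^2-G^2=o_P(1)$, we can choose $c$ with $c^2=\lambda(M_p)^2+o(1)$ and $\liminf P(G\le c)\ge1-\alpha=\Xi(\tau_0)$. The hypothesis and (7) give $2p\bar\Phi(c)\to\tau_0$. The first part of Proposition B.1 then shows that $P(G\le c)\to\Xi(\tau_0)$, and the second part gives the result. ∎

### C.2 Proof of Theorem 3.3

*General bounds.* The second factor of (8) is at most one, so $R_p\le\lambda_{\max}/\lambda_{\min}$.

For a lower bound, let $M_0,M_1\in\mathcal H_p$ have the same $p+1$ nodes, with weights $m_j^{(0)}$ and $m_j^{(1)}$. Rescale $M_1$ so that $\min_jm_j^{(1)}/m_j^{(0)}=1+\delta$, where $\delta>0$. Then $\mathcal P=M_1-M_0$ is historical, and the variance ratio at a minimizing node is $1/(1+\delta)$. Letting $\delta\to0$ gives

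$$R_p\ge\lambda(M_1)/\lambda(M_0).\tag{C.1}$$

*Part (i).* Take nodes $a=x_0<x_1<\dots<x_p<b$. In Lemma A.1 with $j_0=0$, we have $G\to G_{\rm star}$.

With $j_0=1$, the coordinates $\psi_0$ and $\psi_1$ have opposite signs on $(a,x_1)$, while $|\psi_0/\psi_1|\le\epsilon$ for $x>x_1$. The proof of Lemma A.1 therefore gives $\limsup G\le G'$. Here $G'$ is the maximum of $|\langle u,Z\rangle|$ over the quarter circle from $e_0$ to $-e_1$ and the great circles through $e_1$ and $e_j$ for $j\ge2$.

We have $G'\le\max_{j\ne1}(Z_1^2+Z_j^2)^{1/2}$, with strict inequality on the open cone $\{Z_0Z_1>0,\ |Z_0|>\max_{j\ge2}|Z_j|\}$. Both sides are norms of $Z$, so every quantile of $G'$ is strictly below that of $G_{\rm star}$. By (C.1), $R_p>1$.

Now let $\alpha=0.05$, and define $c$ by $\{1-2\bar\Phi(c)\}^{p+1}=0.95$. Then $2\bar\Phi(c)\le\tau_1/(p+1)$, so $c\ge2.38$. By (5), $\lambda_{\min}\ge c$ and

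$$\lambda_{\max}^2\le2\log\frac{p+1}\alpha\le2\log\frac{\tau_1}\alpha-2\log\{2\bar\Phi(c)\}.$$

We have $\bar\Phi(c)\ge(2\pi)^{-1/2}e^{-c^2/2}/(c+1/c)$ and $2\log(\tau_1/\alpha)+\log(\pi/2)<0.503$. Therefore

$$R_p^2\le1+\frac{0.503+2\log(c+1/c)}{c^2}.$$

The right-hand side is decreasing for $c\ge2.38$, and its value at $2.38$ is below $1.453<1.21^2$.

*Part (ii).* In (C.1), take $M_1$ from Lemma A.2 and $M_0$ from Lemma A.1, on the same nodes. Let the star parameter tend to zero, and then the path parameter. This shows that $R_p$ is at least the ratio of the $(1-\alpha)$ quantiles of $G_{\rm path}$ and $G_{\rm star}$. By Appendix C.1, both the upper and the lower bound for $R_p^2$ equal (6) divided by (7), which is the stated expansion.

*Part (iii).* The upper bound follows from $\lambda(M_0)\ge z_{\alpha/2}$.

For the lower bound, note that every $M_0\succ0$ is attainable with $n=p+1$ and $V=\mathbf XM_0^{-1}\mathbf X^T$. Fix $M\succ0$ and $x^*\in[a,b]$, and choose $\gamma$ with $\mathbf x^T\gamma=x-x^*$. Set

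$$M_0^{-1}=M^{-1}+k^2\gamma\gamma^T,\qquad\mathcal P=(1+\delta)M-M_0\succ0.$$

At $x^*$, the ratio (8) equals $(1+\delta)^{-1/2}\lambda(M)/\lambda(M_0)$.

The curve of $M_0$ is isometric to the normalization of $\big(M^{-1/2}\mathbf x,\,k(x-x^*)\big)\in\mathbb R^{p+2}$. Since $|\mathbf x-\mathbf x^*|\le C|x-x^*|$, this normalized curve lies within $O(1/k)$ of the plane spanned by $(M^{-1/2}\mathbf x^*,0)$ and $(0,1)$. Hence $\limsup_{k\to\infty}\lambda(M_0)^2$ is at most the $(1-\alpha)$ quantile of $\chi_2^2$, which is $2\log(1/\alpha)$. Letting $\delta\to0$ and taking the supremum over $M$ completes the proof. ∎
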